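# The Cost of Arbitrary Planning Depth in Pathwise Active Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

In active feature acquisition (AFA), a policy selects $k$ of $d$ costly features one at a time. It can be trained by backpropagating through a Gumbel–Softmax relaxation of its choices. Giving every decision a lookahead of $h$ steps costs $O(kh)$ network passes, and Aronsson and Haghir Chehreghani (2026) leave open whether $O(k)$ suffices. We show that it does not. For $6\le h\le k$ and $d>2k$, computing their $h$-step gradient exactly takes $\Theta(kh)$ black-box passes. Under the Strong Exponential Time Hypothesis, high-precision computation on worst-case noise needs time $(khd)^{1-o(1)}$, even for an explicit sparse ReLU policy. Approximation can be much cheaper. For temperature $\tau<1$ and bounded derivatives, we give an unbiased hard-budget estimator with $O(s)$ passes per step, for any $h$, whose error decays as $s^{-1/\tau}$. We prove that this rate is optimal among adaptive randomized algorithms. For large $h\le k/2$, $d\ge4k$ and mask sensitivity at most $1/h$, a small normalized error $\gamma$ costs $\Theta_\tau(k\min\{h,\gamma^{-\tau}\})$ passes.

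## 1 Introduction

A diagnostic system pays for each test it orders, and a robot pays for each measurement it takes. *Active feature acquisition* (AFA) studies how to choose such observations sequentially. Some features matter only because they indicate what to observe next, so a good policy must look ahead. The planning depth $h$ specifies how far.

Pathwise methods train AFA policies through a continuous relaxation of the feature choice (Jang et al., 2017; Maddison et al., 2017). They cover three regimes. *(i)* GDFS (Covert et al., 2023) and DiFA (Ghosh and Lan, 2023) use $h=1$ and take $O(k)$ passes for $k$ acquisitions. *(ii)* NM-PPG (Aronsson and Haghir Chehreghani, 2026) uses $h=k$ and also takes $O(k)$ passes, because it differentiates one shared trajectory. *(iii)* For general $h$, the same paper defines a *hard-rooted* estimator, which differentiates a separate window from each visited state at cost $O(kh)$.

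The authors ask, after their Proposition 2, whether the third regime also admits $O(k)$ computation. The usual shortcut for recurrent networks cuts the trajectory into chunks (Williams and Peng, 1990). This gives different decisions different lookaheads (Marschall et al., 2020), so it computes a different gradient. The hardness results for differentiation that we know of concern other tasks (Appendix A). The remaining question is *how much work overlapping windows can share when every decision keeps its own planning depth*.

Our contributions are the following. *(i)* Exact computation takes $\Theta(kh)$ black-box passes whenever $6\le h\le k$ and $d>2k$ (Section 3.1). *(ii)* Under the Strong Exponential Time Hypothesis (SETH), reading the weights gives no polynomial speedup for sparse ReLU policies, at high precision and on worst-case noise (Section 3.2). *(iii)* Under a hard budget, all windows can share $O(s)$ passes per step without bias. For $\tau<1$ and bounded derivatives, the error decays as $s^{-1/\tau}$ (Section 3.3). *(iv)* For $h\le k/2$, $d\ge4k$ and $s$ up to a small multiple of $h$, we prove a lower bound with the same rate. The two bounds match up to factors depending only on $\tau$ when the mask sensitivity is at most $1/h$ (Section 3.4).

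## 2 Problem Formulation

We use the model of Aronsson and Haghir Chehreghani (2026) with unit costs and hard budget $k$, so there is no stopping action. Appendix B.5 treats variants. Fix a training example. For a mask $m$, let $z(m,\theta)\in\mathbb R^d$ be the policy logits and $\ell(m)$ the prediction loss. We absorb their $\tau_{\rm hard}$ into $z$ and write $\tau$ for $\tau_{\rm soft}$.

**Acquisition Process.** Start from $m_0=\mathbf 0$. At step $j=0,\dots,k-1$, draw a vector $\varepsilon_j$ of independent standard Gumbel variables. The relaxed action $r_j$ is the softmax of $(z(m_j,\theta)+\varepsilon_j)/\tau$ over the unacquired features, and is zero elsewhere. Acquiring its largest coordinate gives $m_{j+1}$. Define
$$W_j\triangleq\partial_mz(m_j,\theta),\quad \Theta_j\triangleq\partial_\theta z(m_j,\theta),\quad \lambda_j\triangleq\nabla\ell(m_j),\quad R_j\triangleq(\operatorname{Diag}r_j-r_jr_j^\top)/\tau .$$

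**The $h$-Step Gradient.** The window with root $t$ ends at $T_t\triangleq\min\{t+h,k\}$. Its relaxed mask starts at $m_t$ and follows $\tilde m_{j+1}=\tilde m_j+(1-\tilde m_j)\odot r_j$. Hence $1-\tilde m_j$ equals
$$u^t_j\triangleq(1-m_t)\odot\textstyle\prod_{i=t}^{j-1}(1-r_i),$$
with entrywise products. The networks are evaluated at hard masks and differentiated through relaxed ones, and only the root receives a direct parameter gradient. The derivative $\delta^t_j$ of the relaxed mask with respect to $\theta$ therefore satisfies
$$\delta^t_{t+1}=R_t\Theta_t,\qquad \delta^t_{j+1}=\operatorname{Diag}(1-r_j)\,\delta^t_j+\operatorname{Diag}(u^t_j)R_jW_j\,\delta^t_j\quad(t<j<T_t).\tag{1}$$
The hard-rooted estimator, denoted $g_h^{\rm root}$ in their Appendix B, is
$$g_h\triangleq\textstyle\sum_{t=0}^{k-1}(\delta^t_{T_t})^\top\lambda_{T_t}.\tag{2}$$
We write $I_j\triangleq\{t:t<j<T_t\}$ for the windows passing through step $j$. Note that $|I_j|<h$.

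**Computational Model.** Let $\mathcal I(\Lambda)$ be the class of smooth pairs $(z,\ell)$ that satisfy
$$|\partial z_a/\partial m_b|\le\Lambda,\qquad\|\nabla_\theta z_a\|_2\le1,\qquad|\partial\ell/\partial m_b|\le1$$
for all $a,b$, at every binary mask and the current $\theta$. We call $\Lambda$ the *mask sensitivity*. The other two bounds only fix the scale of $g_h$.

**Definition 1 (Pass complexity).** In one *pass*, an algorithm chooses any point $(m,\theta')$, a tangent vector and a cotangent vector. It receives $z$, $\ell$, $\nabla\ell$, and the corresponding Jacobian–vector and vector–Jacobian products of $z$. The algorithm knows $\varepsilon$ and may be adaptive and randomized. All other computation is free. The minimax error with at most $Q$ passes is
$$\mathcal E(Q)\triangleq\inf_{\hat g}\ \sup_{(z,\ell)\in\mathcal I(\Lambda)}\big(\mathbb E\|\hat g-g_h\|_2^2\big)^{1/2}.$$

The expectation is over the Gumbel noise and the algorithm's randomness. In particular, the networks are fixed before the noise is drawn, as they are in training.

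## 3 The Complexity of $h$-Step Pathwise Gradients

We treat exact computation first and then approximation. Proofs are deferred to Appendix B.

### 3.1 Exact Gradients

**Theorem 1 (Exact pass complexity).** *Let $\tau,\Lambda>0$, $6\le h\le k$ and $d>2k$. If*
$$Q<\tfrac16\lfloor k/2\rfloor\,(\lfloor h/2\rfloor-2),$$
*then $\mathcal E(Q)>0$. This holds even for a scalar parameter $\theta$.*

The direct method uses at most $kh+k+1$ passes, so it is optimal up to an absolute constant. In the proof, $g_h$ depends on $W_j$ through an inner product with a matrix that has one rank-one term per window. An algorithm must use a number of passes proportional to the rank of this matrix.

The theorem includes $h=k$. All windows then end at the same loss, but the root-dependent factors $u^t_j$ still produce rank $\Omega(k)$. Thus NM-PPG could not have reached linear cost while keeping the hard-rooted estimator.

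### 3.2 Explicit Networks

An algorithm that reads the weights might avoid Theorem 1. For networks with $O(d)$ nonzero weights, the direct method takes $O(khd)$ arithmetic operations, whereas NM-PPG takes $O(kd)$. SETH asserts that there is no $c>0$ such that CNF satisfiability on $N$ variables can be decided in time $O(2^{(1-c)N})$ for every fixed clause width (Impagliazzo and Paturi, 2001).

**Theorem 2 (Hardness for sparse ReLU policies).** *Fix a rational $\tau\in(0,1]$, exponents $0<\beta_1\le\beta_2\le1$, and $c>0$. The input consists of a two-hidden-layer ReLU policy with $O(d)$ nonzero weights, a logistic predictor, and a noise realization $\varepsilon$, all given by $b$-bit numbers. Under SETH, no algorithm computes $g_h$ within $2^{-b}$ in time $(khd)^{1-c}\operatorname{poly}(b)$. This holds even when $h=d^{\beta_1+o(1)}$, $k=d^{\beta_2+o(1)}$, $\theta$ is a scalar, and no ReLU is evaluated at its kink.*

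The reduction uses the reset of the relaxed mask at each root. Two features can have equal relaxed masks in one window and unequal masks in another. This lets each window store its own partial truth assignment, which the shared steps then test against all completions.

### 3.3 Sharing Passes Across Windows

At step $j$, every window in $I_j$ sends its backward vector through the same matrix $W_j^\top R_j$. For $\tau<1$, most of the mass of $r_j$ lies on a few coordinates, even if the policy is uniform. We therefore replace $R_j$ with an unbiased low-rank matrix.

Fix an integer $s\ge1$, and let the columns of $Y$ be the incoming backward vectors. Let $C$ be the diagonal matrix with entries $\sqrt{r_{j,a}}$, with its $s$ largest entries set to zero. Choose an orthogonal projector $\Pi$ of rank at most $s$ such that
$$\|(I-\Pi)CY\|_2^2\le\tfrac2s\|CY\|_F^2.\tag{3}$$
The top $s$ left singular vectors of $CY$ give one such projector. Draw a fresh uniform $\Xi\in\{\pm1\}^{d\times s}$ and set
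$$\hat R_j\triangleq\tfrac1\tau\Big[\operatorname{Diag}r_j-C^2-r_jr_j^\top+C\Pi C+\tfrac1sC\,\Xi\Xi^\top(I-\Pi)C\Big].\tag{4}$$
Treating a leading subspace exactly and probing the remainder at random is the idea behind Hutch++ (Meyer et al., 2021). Here we remove two subspaces, one determined by the relaxed action and one by the windows.

**Algorithm 1: Sketched $h$-Step Gradient**

1. Run the hard rollout, store all $r_j$ and $\lambda_j$, and set $\hat g=0$.
2. For $j=k-1,\dots,0$:
   - For each $t$ with $T_t=j+1$, set $p^t_{j+1}=\lambda_{j+1}$.
   - Add $\Theta_j^\top R_j\,p^j_{j+1}$ to $\hat g$.
   - Form $Y$ with columns $y_t=u^t_j\odot p^t_{j+1}$ for $t\in I_j$, and draw $\hat R_j$.
   - For $t\in I_j$, set $p^t_j=(1-r_j)\odot p^t_{j+1}+W_j^\top\hat R_jy_t$.
3. Return $\hat g$.

The column space of $\hat R_j$ is spanned by $3s+1$ known vectors. That many passes therefore serve all windows in $I_j$.

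**Theorem 3 (Unbiased shared passes).** *Let $0<\tau<1$ and $1\le h\le k\le d$. Algorithm 1 uses at most $3(s+1)k$ passes and satisfies $\mathbb E[\hat g\mid\varepsilon]=g_h$. On $\mathcal I(\Lambda)$,*
$$\big(\mathbb E\|\hat g-g_h\|_2^2\big)^{1/2}\le C_\tau\,e^{5\Lambda h/\tau}\,\frac{\Lambda h\sqrt k}{s^{1/\tau}},\qquad C_\tau\triangleq\frac{4\,\Gamma(1+2/\tau)^{1/2}}{\tau^2(1-\tau)}.$$

With $s=1$, every planning depth has an unbiased estimate from $6k$ passes. The error bound does not depend on $d$, on the number of parameters, or on the policy's entropy.

The saving concerns network passes only. For $s\le h$, the remaining arithmetic is $O(dhs)$ per step, so the method helps when a pass costs much more than $d$ operations.

### 3.4 A Matching Lower Bound

**Theorem 4 (Optimality of the temperature exponent).** *There is an absolute constant $c_0>0$, and for each $\tau\in(0,1)$ a constant $c_\tau>0$, with the following property. For all $\Lambda>0$, $h\le k/2$, $d\ge4k$ and integers $1\le s\le c_0h$,*
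$$\mathcal E(sk)\ge c_\tau\,\frac{\Lambda h\sqrt k}{s^{1/\tau}}.$$
*This holds even for a scalar parameter $\theta$.*

The bound covers biased algorithms and algorithms that spread their passes unevenly over the steps.

**Corollary 1 (Accuracy–cost trade-off).** *Fix $\tau\in(0,1)$. Let $1/c_0\le h\le k/2$, $d\ge4k$, $0<\Lambda\le1/h$ and $0<\gamma\le c_\tau/2$. The least $Q$ with $\mathcal E(Q)\le\gamma\Lambda h\sqrt k$ is*
$$\Theta_\tau\big(k\min\{h,\gamma^{-\tau}\}\big).$$

In this regime, the cost per step is independent of the planning depth until $\gamma$ falls to order $h^{-1/\tau}$. Below that level, differentiating every window separately is optimal. Lowering the temperature is known to increase the variance of a Gumbel–Softmax gradient (Shekhovtsov, 2021). Corollary 1 identifies an opposing effect: it improves the exponent in the cost of computing that gradient accurately.

## 4 Conclusion

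We answered the question of Aronsson and Haghir Chehreghani (2026) on arbitrary planning depth. Under the stated conditions, *(i)* their $O(kh)$ cost is optimal for exact black-box computation, *(ii)* SETH extends the obstruction to explicit sparse networks, and *(iii)* approximation has optimal rate $s^{-1/\tau}$.

These are worst-case results, and we have not evaluated Algorithm 1 empirically. The constants are not optimized; the proof gives $c_0=1/176000$. We do not determine the optimal approximation error for $h>k/2$, or its dependence on $\Lambda h$ when this product is large.

## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- L. Aronsson, M. Haghir Chehreghani. Non-myopic active feature acquisition via pathwise policy gradients. arXiv:2605.05511, 2026.
- A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS, 2017.
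- K. Bakong, L. Massoulié, E. Oyallon, K. Scaman. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
- C. Bennett. Logical reversibility of computation. IBM J. Res. Dev., 1973.
- F. Benzing, M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.
- J. Bolte, R. Boustany, E. Pauwels, B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. ICLR, 2023.
- I. Covert et al. Learning to maximize mutual information for dynamic feature selection. ICML, 2023.
- A. Ghosh, A. Lan. DiFA: differentiable feature acquisition. AAAI, 2023.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- R. Impagliazzo, R. Paturi. On the complexity of k-SAT. JCSS, 2001.
- E. Jang, S. Gu, B. Poole. Categorical reparameterization with Gumbel-Softmax. ICLR, 2017.
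- E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
- C. Maddison, A. Mnih, Y. W. Teh. The Concrete distribution. ICLR, 2017.
- O. Marschall, K. Cho, C. Savin. A unified framework of online learning algorithms for training recurrent neural networks. JMLR, 2020.
- R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
- A. Shekhovtsov. Bias-variance tradeoffs in single-sample binary gradient estimators. GCPR, 2021.
- X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. ICALP, 2019.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- R. J. Williams, J. Peng. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. Neural Computation, 1990.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.
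- D. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS, 2022.

## A Relation to Prior Lower Bounds and Sketches

**Hardness of Differentiation.** Bolte et al. (2023) show that $p$ directional derivatives of a ReLU program can have overhead $p^{\omega-2+o(1)}$, where $\omega$ is the matrix multiplication exponent. This gives no polynomial gap if $\omega=2$. Backurs et al. (2017) prove SETH-hardness of a gradient summed over many training examples. Theorem 2 concerns a single example whose untruncated gradient is cheap, and it recovers the full factor $h$. Splitting the variables into groups follows Williams (2005). Erasing intermediate values by running steps backward follows Bennett (1973).

**Matrix–Vector Queries.** The closest precedents for Theorems 1 and 4 are lower bounds for trace estimation (Sun et al., 2019; Meyer et al., 2021; Woodruff et al., 2022). In our setting, the linear functional is random and generated by the acquisition dynamics. The unknown matrices are bounded entrywise, and queries have unlimited precision. We combine the van Trees argument (Gill and Levit, 1995) with the sign-pattern counting of Alon et al. (1985), which avoids logarithmic losses.

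**Unbiased Sketches.** Benzing et al. (2019) and Bakong et al. (2026) construct unbiased low-rank approximations for gradient computation. Their guarantees establish minimum variance within a prescribed family of approximations. Corollary 1 compares Algorithm 1 with all algorithms that access the networks through passes.

## B Proofs

For a matrix $M$, let $\|M\|_1$ be the sum of its absolute entries, and define
$$\operatorname{dist}(M;\rho)\triangleq\min\{\|M-Z\|_1:\operatorname{rank}Z\le\rho\}.$$

### B.1 Proof of Theorem 1

There are three parts: a family of instances, an error bound for this family, and a rank computation. The first two are reused for Theorem 4.

**1. The instances.** Give each even step $t$ its own pair of features $S_t=\{a_t,a_t'\}$. Assign each odd step $j$ a block $S_j$ from a collection of further disjoint blocks. Each block has $n$ features, indexed by $[n]$, and serves at most $n/2$ steps. The *class* of an even step is $c(t)\triangleq1+(t/2\bmod n)$.

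Choose vectors $\lambda_1,\dots,\lambda_k\in[-1,1]^d$ supported on the blocks. The unknowns are matrices $X_j\in[-1,1]^{n\times n}$ for odd $j$. The $X_j$ term below is omitted for even $j$.

Let $\chi$ be smooth, equal to one on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put $\chi_j(m)\triangleq\chi(\sum_am_a-j)$ and $\psi(v)\triangleq\sin(2\pi v)/(2\pi)$. With a scalar parameter, evaluated at $\theta=0$, define
$$z_a(m,\theta)=\theta\sum_{t\text{ even}}\mathbf 1[a=a_t]+\sum_{j:\,a\in S_j}\chi_j(m)\Big(L+\Lambda\sum_{t\text{ even}}X_j[a,c(t)]\,\psi(m_{a_t})\Big),$$
$$\ell(m)=\log\Big(1+\exp\Big(2\sum_{j=1}^k\chi_j(m)\sum_a\lambda_{j,a}\psi(m_a)\Big)\Big).$$
The loss is the cross-entropy of a binary predictor. At binary masks, $\psi=0$, $\psi'=1$ and $\nabla\chi_j=0$. So the instance lies in $\mathcal I(\Lambda)$, and at step $j$ its loss gradient is $\lambda_j$ and its logits are $L\mathbf 1_{S_j}$. The rollout does not depend on $X$.

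*The limit $L\to\infty$.* For almost every $\varepsilon$, the hard path is eventually constant in $L$. Also, $r_j$ tends to the softmax of $\varepsilon_j/\tau$ over the unacquired part of $S_j$. By (1)–(2), $g_h$ is a fixed polynomial in bounded quantities. It therefore converges in $L^2$, over $\varepsilon$ and any prior on $X$, to a limit $g^\infty$. From now on, $r_j$ and $m_j$ denote the limiting values.

An odd root has $R_t\Theta_t=0$. An even root has $R_t\Theta_t=\omega_t(e_{a_t}-e_{a'_t})$, where the variables $\omega_t\triangleq r_{t,a_t}r_{t,a'_t}/\tau$ are positive and i.i.d. Inside this window, the coordinates of $\delta^t_j$ on all the pairs stay constant. Hence $W_j\delta^t_j$ equals $\Lambda\omega_tX_j[\cdot,c(t)]$ on $S_j$ for odd $j$, and vanishes otherwise. Define
$$v^{t,j}\triangleq\lambda_{T_t}\odot(1-m_t)\odot\prod_{t\le i<T_t,\ i\ne j}(1-r_i).$$
Unrolling (1), the window contributes $\Lambda\omega_t\sum_j(R_jv^{t,j})^\top X_j[\cdot,c(t)]$, summed over odd $j\in(t,T_t)$. Therefore
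$$g^\infty=\sum_{j\text{ odd}}\langle M_j,X_j\rangle,\qquad\operatorname{rank}(M_j-N_j)\le1,$$
where
$$N_j[a,c]\triangleq\frac\Lambda\tau\,r_{j,a}\sum_{t\in I_j\text{ even},\ c(t)=c}\omega_t\,v^{t,j}_a.\tag{5}$$
The rank-one difference comes from the term $r_jr_j^\top$ in $R_j$. Both $M_j$ and $N_j$ depend only on $\varepsilon$.

**2. From rank to error.**

**Lemma 1.** *Let $D_Q\triangleq\min\sum_{j\text{ odd}}\operatorname{dist}(M_j;3q_j)$, minimized over nonnegative integers with $\sum_jq_j\le Q$. Then $\mathcal E(Q)\ge\mathbb E[D_Q]/(n\sqrt{6k})$.*

*Proof.* Draw the entries $X_i$ of $X=(X_j)_j$ independently with density $f(w)=\frac{35}{32}(1-w^2)_+^3$, and let $P$ be their joint density. On $(-1,1)$, set
$$\varphi\triangleq-(\log f)''=\frac{6(1+w^2)}{(1-w^2)^2}.$$
Then $\mathbb E\varphi(X_i)=21/2$. There are at most $kn^2/2$ entries, so $\Phi\triangleq\sum_i\varphi(X_i)$ has $\mathbb E\Phi\le6kn^2$.

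*What a pass reveals.* The $\chi_j$ have disjoint supports, so a pass involves at most one $X_j$. Its answer is determined by two products $X_jv$, for the value and the tangent, and one product $X_j^\top w$, for the cotangent. Reveal these products to the algorithm, and let $q_j$ count the passes involving $X_j$.

The revealed linear functionals span a subspace $\mathcal S$. The $j$th component of any element of $\mathcal S$ has rank at most $3q_j$. Hence the $\ell_1$ distance $D$ from $M=(M_j)_j$ to $\mathcal S$ is at least $D_Q$.

*Conditional error.* Let $\mathcal T$ consist of $\varepsilon$, the algorithm's randomness and all revealed values. Each functional is fixed given the earlier answers. Applying Fubini's theorem once per functional shows that, given $\mathcal T$, the vector $X$ has density proportional to $P$ on a translate of $\mathcal S^\perp$.

By $\ell_1$–$\ell_\infty$ duality, some $V\in\mathcal S^\perp$ has entries in $[-1,1]$ and $\langle M,V\rangle=D$. Put $U\triangleq\partial_V\log P$. The density $P$ is $C^2$ with compact support, and its first two derivatives vanish wherever it does. Integration by parts along $V$ gives
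$$\mathbb E[U\mid\mathcal T]=0,\qquad\mathbb E[g^\infty U\mid\mathcal T]=-D,$$
$$\mathbb E[U^2\mid\mathcal T]=\mathbb E\Big[\sum_iV_i^2\varphi(X_i)\,\Big|\,\mathcal T\Big]\le\mathbb E[\Phi\mid\mathcal T].$$
The output $\hat g$ is determined by $\mathcal T$, so
$$D=\mathbb E[(\hat g-g^\infty)U\mid\mathcal T]\le\mathbb E[(\hat g-g^\infty)^2\mid\mathcal T]^{1/2}\,\mathbb E[\Phi\mid\mathcal T]^{1/2}.$$
Take expectations and apply Cauchy–Schwarz again. For every $L$, this gives $\|\hat g-g^\infty\|_{L^2}\ge\mathbb E[D_Q]/(n\sqrt{6k})$. Since $\|g_h-g^\infty\|_{L^2}\to0$, the supremum of the error over $L$ and $X$ obeys the same bound. $\square$

**3. The rank.** Use a single block of $n=k$ features, and let every $\lambda_j$ be its indicator vector. This needs at most $2k+1$ features, and all classes $c(t)$ are distinct. Put $K=\lfloor k/2\rfloor$ and $J=\lfloor h/2\rfloor$. For $j=2i-1$ with $1\le i\le K$, the set $I_j$ contains $\nu_j=\min\{i,J\}$ even roots.

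Condition on the hard path and choose $\nu_j$ block features that are never acquired. Up to positive row and column factors, the corresponding $\nu_j\times\nu_j$ submatrix of (5) has entries
$$\prod_{l\text{ odd},\ t<l<T_t,\ l\ne j}(1-r_{l,a}).$$
In the variables $1-r_{l,a}$, different roots give different monomials. Indeed, for $t<t'$ the index $t+1$ occurs for $t$ and not for $t'$. Different rows use disjoint variables. The terms of the determinant are thus distinct monomials, and the determinant is a nonzero polynomial.

Each $r_l$ has a density on the simplex of its available features, and the chosen rows omit the feature acquired at step $l$. So the variables have a joint density given the path. Almost surely, then, $\operatorname{rank}N_j\ge\nu_j$ and $\operatorname{rank}M_j\ge\nu_j-1$.

Finally, $\sum_j(\nu_j-1)\ge KJ/2-K>3Q$. Every allocation therefore has some $j$ with $3q_j<\operatorname{rank}M_j$. There are finitely many allocations, so $D_Q>0$ almost surely. Lemma 1 completes the proof. $\square$

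### B.2 Proof of Theorem 2

Take a CNF formula of fixed width with $N$ variables and $D=\operatorname{poly}(N)$ clauses. Split the variables into groups of sizes $N_1\le N_2\le N_3$, in ratio $\beta_1:\beta_2:1$ up to rounding. Let $\mathcal A,\mathcal B,\mathcal C$ be the sets of assignments to the three groups. Put
$$h=(2D+3)|\mathcal A|,\qquad k=(2D+3)|\mathcal B|,\qquad d=k+4D|\mathcal C|+4,\qquad\eta=1/(4kd).$$

**1. The networks.** There are $k$ *clock* features, and clock $j$ will be acquired at step $j$. The other features form pairs $G^+,G^-$, called *gates*. The gates are $\mathrm{in}$, $\mathrm{out}$, and $(C,i,1)$, $(C,i,2)$ for $C\in\mathcal C$ and $i\in[D]$. The last two form *layer* $(C,i)$.

Each gate $G\ne\mathrm{in}$ has a linear form $v_G(m)$:

- In layer $(C,1)$, it is $m_{\mathrm{in}^+}$.
- In layer $(C,i)$ with $i>1$, it is the sum of the four coordinates of layer $(C,i-1)$.
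- For $\mathrm{out}$, it is the sum of the coordinates of all layers $(C,D)$.

Part 2 assigns each step a sign $\sigma_j\in\{-1,0,1\}$. Let $\sigma(m)$ be an affine function of the clocks that equals $\sigma_j$ when exactly the first $j$ clocks are acquired. Its coefficients $\sigma_{j+1}-\sigma_j$ lie in $[-2,2]$. Clocks have logit zero, $z_{\mathrm{in}^\pm}=\pm\theta$ with $\theta=0$, and the other gates have
$$z_{G^\pm}=\pm\big[\operatorname{ReLU}(v_G+\sigma-\tfrac12)+\operatorname{ReLU}(-v_G-\sigma-\tfrac12)\big].$$
A first hidden layer computes $v_G+1$ and $\sigma+2$, so there are $O(d)$ nonzero weights. At visited masks, $v_G=0$, no unit is at its kink, and $\partial z_{G^\pm}/\partial v_G=\pm\sigma_j$. If $\sigma_j=0$, then $W_j=0$. The loss is $\log(1+\exp(2m_{\mathrm{out}^+}))$, so $\lambda_j=e_{\mathrm{out}^+}$.

**2. The relaxed actions.** We first specify ideal vectors $r_j$. Step $j$ *touches* certain gate features by giving each of them mass $\eta$. The remaining mass goes to clock $j$.

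Call $(C,i,1)$ *open for* $A\in\mathcal A$ if $A$ or $C$ satisfies clause $i$. Every gate $(C,i,2)$ is open for every $A$. Divide time into rounds of $h$ steps, and distribute $\mathcal B$ so that each round receives $|\mathcal A|$ assignments. A round has two phases.

*Setup.* For each $A\in\mathcal A$, take two steps with sign $0$. The first touches $G^+$ for all gates open for $A$. The second, called the root of $A$, touches $G^-$ for those gates and both features of $\mathrm{in}$.

*Tests.* For each $B$ assigned to the round, take the following $2D+1$ steps.

- For $i=1,\dots,D$, take a step with sign $+1$. It touches both features of every $(C,i,1)$. If $B$ satisfies clause $i$, it also touches both features of every $(C,i,2)$.
- Take one step with sign $+1$ that touches both features of $\mathrm{out}$.
- Repeat the first $D$ steps in reverse order with sign $-1$.

**3. The gradient.** We have $R_t\Theta_t=0$ unless $t$ is the root of some $A$. In that case $\delta^t_{t+1}=(\eta/\tau)(e_{\mathrm{in}^+}-e_{\mathrm{in}^-})$. Fix such a window and drop its time indices. It contains all tests of its own round and no other tests.

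All gate coordinates of $u$ are at least $(1-\eta)^k\ge\frac12$. The root touches only the negative feature of each gate open for $A$, and later setup pairs touch both features equally. Throughout the tests, therefore,
$$u_{G^+}-u_{G^-}=\eta\,u_{G^+}\mathbf 1[G\text{ is open for }A]\tag{6}$$
for every gate in a layer. During the tests, $\delta_{\mathrm{in}^+}$ is constant and at least $\eta/2$.

We claim that $\delta$ vanishes on the clocks and that $\delta_{G^\pm}=\pm w_Gu_{G^\pm}$ for each $G\ne\mathrm{in}$, with scalars $w_G$ that start at zero. A setup step multiplies $\delta$ and $u$ by the same factors, so it preserves every $w_G$. In a test step, the two features of a gate have equal mass and opposite entries in $W_j\delta$. Hence $r_j^\top W_j\delta=0$, and $R_jW_j\delta$ is supported on the touched features. By (1), each touched gate is updated as
$$w_G\leftarrow w_G+\frac{\sigma_j\,\eta}{\tau(1-\eta)}\,v_G(\delta),\tag{7}$$
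and all other gates are unchanged. This proves the claim.

Suppose the test of $B$ starts with $w_G=0$ in all layers. Apply (6)–(7) inductively in $i$. After the $i$th step, the coordinates of $\delta$ in layer $(C,i)$ sum to zero unless $(A,B,C)$ satisfies clauses $1,\dots,i$. If it does, their sum is at least $(\eta/2)(\eta^2/2)^i$.

The output step adds a positive multiple of the total over the layers $(C,D)$ to $w_{\mathrm{out}}$. The reversed steps then restore $w_G=0$ in all layers, because layer $i-1$ is untouched between the two visits to layer $i$. Summing over tests and windows, $g_h=0$ if the formula is unsatisfiable. Otherwise $g_h\ge(\eta/2)^{2D+2}$.

**4. Finite precision.** Set $\varepsilon_{j,a}=\tau\log\max\{r_{j,a},2^{-b'}\}-z_a(m_j,0)$, rounded within $2^{-b'}$. The resulting relaxed actions are within $\Delta=O_\tau(d2^{-b'})$ of the ideal ones in $\ell_1$. Once $\Delta\le1/(4k)$, clock $j$ has mass at least $1-1/(2k)$ and is acquired.

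For both the ideal and the actual actions, $\|R_j\|_1=2(1-\|r_j\|_2^2)/\tau\le2/(k\tau)$. The entries of $W_j$ are at most $2$ in absolute value. Each one-step map in (1) thus has $\ell_1$ operator norm at most $1+4/(k\tau)$, and all products have norm at most $e^{4/\tau}$.

The perturbation changes each entry of $u^t_j$ by at most $k\Delta$, and changes $R_j$ by at most $3\Delta/\tau$ in $\|\cdot\|_1$. So each one-step map and each initial vector changes by $O_\tau(\Delta)$. Telescoping shows that $g_h$ changes by $O_\tau(k^2\Delta)$. Hence $b=O_\tau(D\log d)=\operatorname{poly}(N)$ bits distinguish the two cases.

The input can be written in time $kd\operatorname{poly}(N)=2^{N-N_1}\operatorname{poly}(N)$, and $khd=2^N\operatorname{poly}(N)$. The assumed algorithm would decide satisfiability in time $O(2^{(1-c')N})$, with $c'>0$ independent of the clause width. This contradicts SETH. $\square$

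### B.3 Proof of Theorem 3

**1. Cost.** The rollout takes $k+1$ passes and the root terms take $k$. Since $I_0=\varnothing$, the sketches take at most $(3s+1)(k-1)$. The total is at most $3(s+1)k$.

For the arithmetic cost, let $B=CY$. Frequent Directions (Liberty, 2013) finds, in $O(dhs)$ operations, a $d\times s$ matrix $F$ with $0\preceq BB^\top-FF^\top\preceq\frac2s\|B\|_F^2I$. The projector onto the range of $F$ satisfies (3). For $s\le h$, applying (4) in factored form has the same cost.

**2. Error decomposition.** Condition on $\varepsilon$ until part 5. With $\Omega\triangleq\Xi\Xi^\top/s-I$, equation (4) reads
$$\hat R_j-R_j=C\,\Omega\,(I-\Pi)C/\tau.$$
For any fixed matrix $K$, the variable $\operatorname{tr}(\Omega K)$ has mean zero and
$$\mathbb E\operatorname{tr}(\Omega K)^2=\tfrac1s\textstyle\sum_{a<b}(K_{ab}+K_{ba})^2\le\tfrac2s\|K\|_F^2.\tag{8}$$

Consider $(\delta^t_j)^\top p^t_j$, where $\delta^t_j$ is the exact derivative in (1). At $j=T_t$ this is the window's contribution to $g_h$. At $j=t+1$ it is the window's contribution to $\hat g$. Telescoping gives
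$$\hat g-g_h=\sum_j\zeta_j,\qquad\zeta_j\triangleq\sum_{t\in I_j}(W_j\delta^t_j)^\top(\hat R_j-R_j)\,y_t .$$
At step $j$, the matrices $Y$ and $\Pi$ depend only on the sketches at later steps. So the $\zeta_j$ are martingale differences in reverse time. This proves unbiasedness and gives $\mathbb E\|\hat g-g_h\|_2^2=\sum_j\mathbb E\|\zeta_j\|_2^2$.

**3. Growth within a window.** Let $|\delta|$ be the sum of the Euclidean norms of the rows of $\delta$. Since $\|R_j\|_1\le2/\tau$, equation (1) gives $|\delta^t_{t+1}|\le2/\tau$ and $|\delta^t_{j+1}|\le(1+2\Lambda/\tau)|\delta^t_j|$. Every row of $W_j\delta^t_j$ thus has norm at most
$$(2\Lambda/\tau)\,e^{2\Lambda h/\tau}.\tag{9}$$

For a random vector $p$, put $|p|_*\triangleq\max_b(\mathbb Ep_b^2)^{1/2}$. Given the later sketches, the conditional mean of $p^t_{j,b}$ has $L^2$ norm at most $(1+2\Lambda/\tau)|p^t_{j+1}|_*$.

Let $w$ be column $b$ of $W_j$. By (8), the conditional variance is at most $2\|Cw\|_2^2\|Cy_t\|_2^2/\tau^2$. Because $\operatorname{tr}C^2\le1$, its expectation is at most $2\Lambda^2|p^t_{j+1}|_*^2/\tau^2$. Together these give $|p^t_j|_*\le(1+3\Lambda/\tau)|p^t_{j+1}|_*$, and so
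$$|p^t_j|_*\le e^{3\Lambda h/\tau}.\tag{10}$$

**4. Error of one step.** Let $\kappa_j\triangleq\operatorname{tr}C^2$ be the mass of $r_j$ outside its $s$ largest coordinates. For parameter coordinate $i$, let $A_i$ have columns $W_j\delta^t_je_i$ for $t\in I_j$. Then
$$\zeta_{j,i}=\operatorname{tr}\big(\Omega(I-\Pi)CYA_i^\top C\big)/\tau.$$
Applying (8) and (3), and then (9) and (10),
$$\mathbb E\|\zeta_j\|_2^2\le\frac4{s^2\tau^2}\,\mathbb E\|CY\|_F^2\sum_i\|CA_i\|_F^2\le\frac{16\,\Lambda^2h^2e^{10\Lambda h/\tau}}{s^2\tau^4}\,\kappa_j^2.\tag{11}$$

**5. The Gumbel–Softmax tail.** Condition only on the noise before step $j$, and let $\pi$ be the policy over the available features. Then $r_{j,a}\propto E_a^{-1/\tau}$, where the variables $E_a=e^{-\varepsilon_{j,a}}/\pi_a$ are independent exponentials with rates $\pi_a$.

View $E_a$ as the first point of a Poisson process of rate $\pi_a$. The superposition of these processes has rate one; call its points $\Gamma_1<\Gamma_2<\cdots$. The smallest $E_a$ equals $\Gamma_1$, and the $i$th smallest is at least $\Gamma_i$. Hence the $i$th largest coordinate of $r_j$ is at most $(\Gamma_1/\Gamma_i)^{1/\tau}$.

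For $i\ge2$ and $x\in[0,1]$, we have $\Pr(\Gamma_1/\Gamma_i>x)=(1-x)^{i-1}\le e^{-(i-1)x}$. That coordinate therefore has second moment at most $\Gamma(1+2/\tau)(i-1)^{-2/\tau}$. By Minkowski's inequality,
$$(\mathbb E\kappa_j^2)^{1/2}\le\Gamma(1+2/\tau)^{1/2}\sum_{i\ge s}i^{-1/\tau}\le\Gamma(1+2/\tau)^{1/2}\,\frac{s^{1-1/\tau}}{1-\tau}.$$
Average (11) over $\varepsilon$ and sum over $j$. $\square$

### B.4 Proofs of Theorem 4 and Corollary 1

The magnitudes of the entries of (5) are random, but we can prescribe their signs. We choose signs that no low-rank matrix approximates.

**1. A sign matrix.**

**Lemma 2.** *Let $n$ be a positive multiple of $400$. There is $H\in\{\pm1\}^{n\times n}$ such that, for every $Z$ of rank less than $n/400$, every $\frac n2\times\frac n2$ submatrix has at least $n^2/16$ positions with $H_{ac}Z_{ac}\le0$.*

*Proof.* Warren (1968) shows that $\mu$ real polynomials of degree at most $2$ in $\nu\le\mu$ variables realize at most $(8e\mu/\nu)^\nu$ sign patterns without zeros. Put $N=n/2$. An $N\times N$ matrix of rank at most $N/200$ is a product of two factors with $N^2/100$ entries in total. Such matrices therefore realize at most $(800e)^{N^2/100}\le e^{0.077N^2}$ patterns.

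By Hoeffding's inequality, a uniform sign matrix agrees with a fixed pattern in more than three quarters of its positions with probability at most $e^{-N^2/8}$. There are at most $16^N$ submatrices, and $16^Ne^{-0.048N^2}<1$ for $N\ge200$. So some $H$ has no such agreement in any submatrix.

Finally, adding a small constant to all entries of $Z$ removes its zeros and preserves its other signs. This raises the rank by at most one. $\square$

**2. The instance.** Set $n=44000s$ and $c_0=1/176000$, so that $n\le h/4$. In the construction of B.1, let each block serve $n/4$ consecutive odd steps, the last block possibly fewer. This uses at most $(2k+n)+(k+1)\le4k$ features. For even $t<k-h$, put $\lambda_{t+h,a}=H[a,c(t)]$ on every block. All other $\lambda_j$ are zero.

Consider an odd $j\in[h/2,k-h]$. There are at least $k/8-1\ge k/9$ such steps. Every $t\in I_j$ has $t<k-h$ and $T_t=t+h$. The set $I_j$ contains at least $\lfloor h/4\rfloor$ consecutive even roots, hence at least $h/(8n)$ roots of each class. Every nonzero summand of $N_j[a,c]$ has sign $H[a,c]$.

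**3. Large entries.** We show that, with probability at least $1/2$, some $\frac n2\times\frac n2$ submatrix of $N_j$ has only large entries.

*Rows.* At most $n/4$ features of $S_j$ are ever acquired. Since $\sum_i\sum_{a\in S_j}r_{i,a}\le n/4$, at most $n/8$ features have $\sum_ir_{i,a}>2$. Any other feature has $r_{i,a}\le\frac12$ at every step, because it is never the largest coordinate. Using $1-x\ge4^{-x}$ on $[0,\frac12]$, it satisfies $|v^{t,j}_a|\ge1/16$ for all even $t\in I_j$.

The variables $E_a=e^{-\varepsilon_{j,a}}$, $a\in S_j$, are independent standard exponentials. On unacquired features, $r_{j,a}\propto E_a^{-1/\tau}$. Each of the following events fails with probability at most $1/16$:

- All $E_a$ are at least $1/(16n)$. This follows from a union bound.
- $\sum_aE_a^{-1/\tau}\mathbf 1[E_a\ge\frac1{16n}]\le(16n)^{1/\tau}/(1-\tau)$. This follows from Markov's inequality, since the mean is at most $n\int_{1/(16n)}^\infty x^{-1/\tau}dx=\frac{\tau(16n)^{1/\tau}}{16(1-\tau)}$.
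- At most $n/8$ of the $E_a$ exceed $5$. This follows from Markov's inequality and $8e^{-5}<1/16$.

When all three hold, at least $n/2$ rows satisfy both $|v^{t,j}_a|\ge1/16$ and $r_{j,a}\ge(1-\tau)(80n)^{-1/\tau}$.

*Columns.* Choose $\omega_*>0$, depending only on $\tau$, with $\Pr(\omega_t<\omega_*)\le1/16$. Call a class *bad* if more than half of its roots in $I_j$ have $\omega_t<\omega_*$. By Markov's inequality, a class is bad with probability at most $1/8$. So more than $n/2$ classes are bad with probability at most $1/4$. In any other class, the $\omega_t$ sum to at least $\omega_*h/(16n)$.

The total failure probability is at most $7/16$. Otherwise we call $j$ *good*. For good $j$, equation (5) gives, on an $\frac n2\times\frac n2$ submatrix,
$$H[a,c]\,N_j[a,c]\ge\mu_*\triangleq\frac{(1-\tau)\,\omega_*}{256\,\tau}\cdot\frac{\Lambda h}{n\,(80n)^{1/\tau}}.$$

**4. Allocating the passes.** Suppose that $j$ is good and $q_j\le36s$. Then $3q_j+1<110s=n/400$, and Lemma 2 gives
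$$\operatorname{dist}(M_j;3q_j)\ge\operatorname{dist}(N_j;3q_j+1)\ge\mu_*n^2/16 .$$
The expected number of good steps is at least $k/18$. In any allocation of $sk$ passes, at most $k/36$ steps have $q_j>36s$. Hence $\mathbb E[D_{sk}]\ge k\mu_*n^2/576$. By Lemma 1,
$$\mathcal E(sk)\ge\frac{\mu_*n\sqrt k}{576\sqrt6}=c_\tau\frac{\Lambda h\sqrt k}{s^{1/\tau}}.\qquad\square$$

*Proof of Corollary 1.* For the upper bound, use the cheaper of the direct method and Algorithm 1 with $s=\lceil(C_\tau e^{5/\tau}/\gamma)^\tau\rceil$. For the lower bound, take $s=\lfloor\min\{c_0h,(c_\tau/(2\gamma))^\tau\}\rfloor\ge1$. Theorem 4 gives $\mathcal E(sk)\ge2\gamma\Lambda h\sqrt k$. $\square$

### B.5 Two Variants

**Soft Budgets.** Theorems 1 and 4 also hold with learned stopping and any cost coefficient $\alpha>0$. Give the stopping action logit zero in B.1. As $L\to\infty$, each relaxed stopping probability and its derivative tend boundedly to zero. With unit costs, the cost of a relaxed feature action is constant. The estimator therefore has the same $L^2$ limit $g^\infty$, and the rest of both proofs is unchanged.

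**Windows Without a Reset.** One could instead truncate the single NM-PPG graph. This replaces $u^t_j$ in (1) by $u^0_j$ and starts each window from $\operatorname{Diag}(u^0_t)R_t\Theta_t$. Theorems 3 and 4 hold for this estimator too, with the same substitutions in Algorithm 1. The upper bound uses only that these factors lie in $[0,1]$. In the lower bound, $u^0_t=1$ on $S_t$, and the estimate $|v^{t,j}_a|\ge1/16$ already accounts for all steps of the rollout.
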